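# Solving the subproblems of the Method of Moving Asymptotes with spectral trust regions: sharp worst-case dependence on the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound is proved for the spectral trust-region method that Gomes-Ruggiero, Sachine and Santos proposed for the dual subproblem of the Method of Moving Asymptotes (MMA). Let $m$ be the number of constraints and $\kappa$ the condition number of the dual, and suppose that the spectral parameter is not truncated. For all $m$ and $\kappa$ above fixed constants and all $\varepsilon\le m^{-2}$, there are MMA subproblems on which the method, with its published initialization, needs $\Omega(m\kappa\ln(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$. This holds for every choice of radii that the method permits. For smooth strongly convex duals, and under mild conditions on the initial radius, a matching upper bound holds, and the factor $m$ disappears from it if the trust region is a Euclidean ball. The cause is a self-sustained oscillation of the coordinatewise truncated Barzilai–Borwein iteration on a strictly convex quadratic. A second example, with explicit constants and any $\kappa\ge1$, covers the published truncation of the spectral parameter under a textbook rule that halves and doubles the radius.

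**Keywords:** Method of Moving Asymptotes, dual problem, spectral parameter, trust region, worst-case complexity.

**AMS Classification:** 49M29, 65K05, 90C25, 90C60.

## 1 Introduction

This work determines the worst-case behavior of the trust-region solver proposed in [10] for the subproblems of the Method of Moving Asymptotes. The MMA addresses problems of the form

$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ \ i=1,\dots,m,\qquad x\in X,\tag{1}$$

where $X\subset\mathbb R^n$ is a box, through a sequence of convex separable approximations.

Svanberg introduced the method in 1987 [13] and embedded it in a globally convergent class in 2002 [14]. In 2010, Gomes-Ruggiero, Sachine and Santos [10] proposed to solve the dual of each subproblem by a trust-region scheme whose model Hessian is the spectral parameter of Barzilai and Borwein [1] times the identity. They chose the maximum norm for the trust region, which gives the step in closed form. They reported good results for $m=2$, but gave no convergence rate.

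The known theory of these ingredients suggests a rate that depends only on the condition number $\kappa$. On strictly convex quadratics, the plain spectral method converges [12], and does so R-linearly [6] with factor at most $1-1/\kappa$ [11]; its sharp asymptotic rate is the subject of [15]. Burdakov, Dai and Huang [2, Theorem 3.1] proved that R-linear convergence survives truncation of the step to any fixed Euclidean length. Cycles are known for nonquadratic functions [2] and, closer to our construction, for the projected method on box-constrained quadratics [5]. For trust-region methods on strongly convex functions, upper bounds can be found in [7, 9]. Transferring such bounds to the maximum norm introduces dimension-dependent constants, but does not show that the loss is real. The classical slow examples [3] concern the dependence on the accuracy.

We show that the method of [10] really does lose a full factor $m$, and that this factor multiplies both $\kappa$ and $\ln(1/\varepsilon)$. The loss occurs on quadratics, with no active bound, from the published initialization and for all admissible radius updates (Theorem 2, for large $m$ and $\kappa$ and an untruncated spectral parameter). On the same quadratics the plain spectral method has asymptotic factor at most $1-1/\kappa$, so the globalization itself is responsible. Along the way we show that the theorem of [2] becomes false if the step is truncated coordinatewise (Corollary 1).

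The text is organized as follows. Section 2 describes the method, and Section 3 gives the upper bound. The lower bound is proved in Section 4. Section 5 treats the truncated spectral parameter. In Section 6 both examples are transferred to MMA subproblems, and Section 7 contains final remarks.

## 2 The dual subproblem and the trust-region method

At a point $\bar x$, with parameters $\sigma_j,\rho_i>0$ and $h=x-\bar x$, the MMA models of [10, 14] can be written as

$$\varphi_i(x)=f_i(\bar x)+\sum_{j=1}^n\frac{\sigma_j^2\,\partial_jf_i(\bar x)\,h_j+\big(\sigma_j|\partial_jf_i(\bar x)|+\rho_i/2\big)h_j^2}{\sigma_j^2-h_j^2}.\tag{2}$$

The dual of the subproblem is to minimize, over $\lambda\ge0$, the convex $C^1$ function

$$W(\lambda)=-\min_{x,y}\Big\{\varphi_0(x)+\sum_{i=1}^m\big(c_iy_i+\tfrac12d_iy_i^2+\lambda_i(\varphi_i(x)-y_i)\big)\Big\},\tag{3}$$

where $y\ge0$, $x\in X$ and $|h_j|\le0.9\sigma_j$.

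We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $g_k=\nabla W(\lambda^{(k)})$. The following is Algorithm 2 of [10].

**Algorithm 1.** Given distinct $\lambda^{(0)},\lambda^{(1)}\ge0$, a radius $\Delta_1>0$, and parameters $0<\upsilon<\omega<1$ and $0<\gamma_0\le\gamma_1<1\le\gamma_2$, repeat for $k=1,2,\dots$, unless $\lambda^{(k)}$ is optimal:

1. Set $\eta_k=s^Tt/s^Ts$, where $s$ is the difference of the last two distinct iterates and $t$ is the difference of their gradients.
2. Let $s_k$ maximize $\mathrm{pred}(s)=-g_k^Ts-\frac12\eta_k\|s\|^2$ subject to $\|s\|_\infty\le\Delta_k$ and $\lambda^{(k)}+s\ge0$.
3. Set $\mathrm{ared}=W(\lambda^{(k)})-W(\lambda^{(k)}+s_k)$ and $\theta_k=\mathrm{ared}/\mathrm{pred}(s_k)$. If $\theta_k>\upsilon$, accept: $\lambda^{(k+1)}=\lambda^{(k)}+s_k$. Otherwise reject: $\lambda^{(k+1)}=\lambda^{(k)}$.
4. After a rejection, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$. If $\theta_k\ge\omega$, choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$. Otherwise keep the radius.

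A *run* is any sequence compatible with these rules. We also allow a tie $\theta_k\in\{\upsilon,\omega\}$ to be treated as either adjacent case, which only strengthens our statements.

The *standard start*, used in [10], is
$$\lambda^{(1)}=0,\qquad\lambda^{(0)}=10^{-3}\mathbf 1,\qquad\Delta_1=0.1\|g_1\|.$$
Our results also hold with $\|g_1\|_\infty$ in place of $\|g_1\|$. The implementation in [10] projects $\eta_k$ onto $[\eta^{\min},\eta^{\max}]=[10^{-3},10^3]$. We call this the *safeguarded* method.

Let $\lambda^*$ be the solution, and put
$$E_k=W(\lambda^{(k)})-W(\lambda^*),\qquad k_\varepsilon=\min\{k:E_k\le\varepsilon E_1\}.$$
Every accepted step lowers $E_k$. When the constraint $\lambda\ge0$ does not interfere, $s_k=\operatorname{clip}_{\Delta_k}(-g_k/\eta_k)$, where $\operatorname{clip}_\Delta$ projects each entry onto $[-\Delta,\Delta]$.

If $W$ is quadratic with Hessian $H$, then for every real $t$,

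$$\mathrm{ared}-t\,\mathrm{pred}=-(1-t)\,g_k^Ts_k-\tfrac12s_k^T(H-t\eta_kI)s_k.\tag{4}$$

Since $-g_k^Ts_k\ge\eta_k\|s_k\|^2$, the step is accepted whenever

$$s_k^THs_k/\|s_k\|^2<(2-\upsilon)\eta_k.\tag{5}$$

The left side of (5) is then the next spectral parameter.

## 3 An upper bound

We say that $W$ has *condition number at most* $\kappa=L/\mu$ if it is $\mu$-strongly convex, with $L$-Lipschitz gradient, on a convex set containing $\lambda^{(0)}$, $\lambda^{(1)}$, $\lambda^*$ and all trial points. Put $R_k=\sqrt{2E_k/\mu}$. The next result follows the usual pattern of trust-region analysis [3, 4].

**Theorem 1.** *Let $W$ have condition number at most $\kappa$, and let $\Delta_1\ge R_1/(m\kappa)$. For $0<\varepsilon\le1/2$, every run satisfies*
$$k_\varepsilon\le C\big(m\kappa\ln(1/\varepsilon)+\max\{0,\ln(\Delta_1/R_1)\}\big),$$
*where $C$ depends only on the parameters of the algorithm. If Step 2 uses the constraint $\|s\|\le\Delta_k$, the statement holds with $m$ replaced by $1$. Safeguards with $\eta^{\min}\le L$ are allowed.*

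**Proof:** We have $0<\eta_k\le L$ and $\|\lambda^*-\lambda^{(k)}\|\le R_k$. Let $t=\min\{1/\kappa,\Delta_k/R_k\}$. The step $t(\lambda^*-\lambda^{(k)})$ is feasible in Step 2, so strong convexity gives
$$\mathrm{pred}(s_k)\ge tE_k+\tfrac12(t\mu-t^2L)\|\lambda^*-\lambda^{(k)}\|^2\ge tE_k.$$

A rejection implies
$$(1-\upsilon)\,\mathrm{pred}(s_k)\le\tfrac L2\|s_k\|^2\le\tfrac L2m\Delta_k^2.$$
Hence $(1-\upsilon)t\le m\kappa(\Delta_k/R_k)^2$, and so $\Delta_k/R_k\ge(1-\upsilon)/(m\kappa)$. As $R_k$ is nonincreasing, it follows that $\Delta_k\ge\delta R_k$ for all $k$, with $\delta=\gamma_0(1-\upsilon)/(m\kappa)$. Each accepted step therefore multiplies $E_k$ by at most $1-\upsilon\delta$.

If $E_k>\varepsilon E_1$ after $k'$ acceptances and $k''$ rejections, then
$$k'\le\frac{\ln(1/\varepsilon)}{\upsilon\delta},\qquad\delta\sqrt\varepsilon\,R_1\le\Delta_k\le\Delta_1\gamma_2^{k'}\gamma_1^{k''}.$$
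These inequalities give the bound. The dimension entered only through $\|s_k\|^2\le m\Delta_k^2$. ∎

## 4 Theoretical analysis of the lower bound

Our main result shows that the factor $m$ in Theorem 1 cannot be removed.

**Theorem 2.** *For any parameters of Algorithm 1 there are constants $m_0$, $\kappa_0\ge40$ and $c,C>0$ with the following property. For all $m\ge m_0$ and $\kappa\ge\kappa_0$ there is a quadratic $W$ on $\mathbb R^m$, with extreme Hessian eigenvalues $1$ and $\kappa$ and minimizer $\lambda^*>0$, such that every run without safeguards, with*
$$\lambda^{(1)}=0,\qquad\lambda^{(0)}=10^{-3}\mathbf 1,\qquad\Delta_1\ge4\|g_1\|_\infty/\kappa,$$
*satisfies*
$$E_k\ge\frac cm\exp\Big(-\frac{Ck}{m\kappa}\Big)E_1\qquad\text{for all }k\ge1.$$

The standard start is covered, and so is every larger initial radius. Safeguards whose interval contains $[1,\kappa]$ never act, so they are covered as well.

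In the construction, almost all variables belong to copies of an oscillator. At every sixth accepted step, each of these variables moves by the full radius $\Delta$, which raises $W$ by order $m\kappa\Delta^2$. One slow variable, with gradient $\alpha$, gains only $\alpha\Delta$. The ratio test thus eventually holds $\Delta$ at order $\alpha/(m\kappa)$.

### 4.1 A self-sustained oscillation

Write $\gamma=\gamma_2$. For a large integer $d$, define $q\in\mathbb R^d$ by
$$q_1=2\gamma,\qquad q_i=-\frac{4\gamma(i-1)}{d(d-1)}\quad(2\le i\le d),$$
so that $q^T\mathbf 1=0$. Let $w$ be the unit vector in the direction of $q-(\|q\|^2/d)\mathbf 1$, and set
$$p=\mathbf 1+q,\qquad P=I-ww^T,\qquad\tau=d/\|p\|^2.$$
For $r\in[1,\gamma]$, set
$$u_r=\mathbf 1-\operatorname{clip}_rp,\qquad\tau_r=\|P\operatorname{clip}_rp\|^2/\|\operatorname{clip}_rp\|^2.$$
We denote the first coordinate vector of $\mathbb R^d$ by $e$. The first lemma collects the properties of these vectors.

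**Lemma 1.** *If $d$ is large, then for all $r\in[1,\gamma]$ and $\varrho\in\{1/2,2\}$:*

*(a) $p_1>\gamma$, $\ 0<p_i<1$ for $i\ge2$, $\ w^Tp=0$, and $P\mathbf 1=\tau p$;*

*(b) $\tau$ and $\tau_r$ belong to $(1/(2-\upsilon),1)$;*

*(c) $0<\|Pu_r\|_\infty<1/2$ and $0<\|(I-P)u_r\|_\infty<r$;*

*(d) $\chi:=w^Tu_r-(1-1/d)(\varrho/\tau)\,w^T\mathbf 1>0$.*

**Proof:** The first three claims of (a) are immediate. The vector $P\mathbf 1$ lies in $\operatorname{span}\{\mathbf 1,q\}$ and is orthogonal to $w$. It is thus the projection of $\mathbf 1$ on $p$, which is $\tau p$.

As $d\to\infty$, we have $\|w-e\|_\infty=O(1/d)$ and $w^T\mathbf 1\to-2\gamma$. Since $\operatorname{clip}_rp=p-(p_1-r)e$,
$$1-\tau_r=(p_1-r)^2w_1^2/\|\operatorname{clip}_rp\|^2.$$
Both this number and $1-\tau$ are positive and $O(1/d)$, which gives (b).

Next, $u_r=(1-r,-q_2,\dots,-q_d)$. Therefore
$$w^Tu_r=1-r+O(1/d),\qquad\|Pu_r\|_\infty=O(1/d),\qquad\|(I-P)u_r\|_\infty=r-1+O(1/d).$$
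In particular, $\chi\to1-r+2\gamma\varrho\ge1$ uniformly, which gives (d).

It remains to see that the two vectors in (c) are nonzero. We have $w^Tu_r<0$, because $w_1>0$ and $w_i<0$ for $i\ge2$. If $u_r$ were a multiple of $q-(\|q\|^2/d)\mathbf 1$, the difference of entries 2 and 3 would force the multiple to be $-1$. Entry 2 would then give $q=0$, which is false. ∎

Fix such a $d$. Index the entries of $z\in\mathbb R^{2d^2}$ by $(i,j,\varsigma)\in\{1,\dots,d\}^2\times\{-1,1\}$. For $f\in\mathbb R^d$ define
$$(J_1f)_{ij\varsigma}=f_i,\qquad(J_2f)_{ij\varsigma}=\varsigma f_j.$$
Throughout, $\{a,b\}=\{1,2\}$. Put $K_a=J_a^T/(2d)$ and $S=\operatorname{range}J_1+\operatorname{range}J_2$. Then $K_aJ_a=I$, $K_bJ_a=0$, and clipping commutes with $J_a$.

Let $D_a$ keep the entries whose $a$-th index equals 1 and set the others to zero. Checking on the ranges of $J_1$ and $J_2$ gives

$$K_bD_av=\tfrac1dK_bv\qquad(v\in S).\tag{6}$$

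For a large $\Lambda$, let $\beta=\Lambda^{-7/4}$ and
$$B_a=PK_a+\beta\,pw^TK_b,\qquad U_a=\operatorname{range}B_a^T=\{J_af+\beta(p^Tf)J_bw:\ f\perp w\}.$$
Since $Pw=0$, we have $B_1B_2^T=0$, so $U_1\perp U_2$. Let $U_0=(U_1+U_2)^\perp$, which contains $S^\perp$. With $\Pi_i$ the orthogonal projector onto $U_i$, the Hessian of the oscillator is

$$A=\Pi_0+\Lambda\Pi_1+2\Lambda\Pi_2.$$

Thus $B_aA=a\Lambda B_a$. If $\Pi_az=J_af+\beta(p^Tf)J_bw$ with $f\perp w$, then $B_az=f+\beta^2(p^Tf)p$. Hence

$$\Pi_az=J_aB_az+O(\beta\|B_az\|).\tag{7}$$

In Sections 4.1 and 4.2, asymptotic notation refers to $\Lambda\to\infty$. It is uniform in everything except $d$ and the parameters of the algorithm.

Call $z$ *$a$-small at scale $\Delta$* if
$$\|z\|\le\Lambda^{-1/4}\Delta,\qquad\|\Pi_bz\|\le\Lambda^{-2}\Delta,\qquad\operatorname{dist}(z,S)\le\Lambda^{-1}\Delta.$$
Call $(z,\eta)$ *$a$-ready at scale $\Delta$* if, in addition,
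$$0<\eta\le2\qquad\text{and}\qquad\operatorname{clip}_\Delta(-Az/\eta)=\pm\Delta J_a\mathbf 1.$$

The next lemma shows that six steps lead from one kind of readiness to the other. The perturbations $\delta_j,\delta_j'$ will account for the variables outside the oscillators.

**Lemma 2.** *Let $z_0$ be $a$-small at scale $1$, and let $s_0=\pm J_a\mathbf 1$. Let $1\le r_1\le\dots\le r_5$ with $r_1\le\gamma$. Suppose that*
$$z_{j+1}=z_j+s_j,\qquad\eta_{j+1}=\frac{s_j^TAs_j+\delta_j}{\|s_j\|^2+\delta_j'}\qquad(0\le j\le5),$$
*where $0\le\delta_j\le\delta_j'\le\gamma^{10}\Lambda^{-3}$, and $s_j=\operatorname{clip}_{r_j}(-Az_j/\eta_j)$ for $j\ge1$. If $\Lambda$ is large, then:*

*(i) $z_j=O(1)$ and $\eta_j\ge1/2$ for $1\le j\le6$, and $\eta_{j+1}<(2-\upsilon)\eta_j$ for $1\le j\le5$;*

*(ii) $(z_6,\eta_6)$ is $b$-ready at every scale in $[\gamma_0/8,\gamma^6]$.*

**Proof:** By symmetry, take $s_0=J_a\mathbf 1$. Put $r=r_1$ and $\varrho=b/a$. The strict inequalities of Lemma 1 hold with uniform margins, because $r$ ranges over a compact set. An unclipped step multiplies the components in $U_0$, $U_a$ and $U_b$ by $1-1/\eta_j$, $1-a\Lambda/\eta_j$ and $1-b\Lambda/\eta_j$, respectively.

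*Step 0.* We have $z_1=J_a\mathbf 1+z_0$. By (7) and Lemma 1(a),
$$\Pi_az_1=\tau J_ap+o(1),\qquad B_bz_1=\beta(w^T\mathbf 1)p+o(\beta),\qquad\eta_1=a\Lambda(\tau+o(1)).$$

*Step 1.* The unclipped step is $v=-Az_1/\eta_1=-J_ap+o(1)$. Exactly the entries kept by $D_a$ are clipped, so
$$s_1=(I-D_a)v-rJ_ae,\qquad z_2=J_au_r+o(1),\qquad\eta_2=a\Lambda(\tau_r+o(1)).$$
By (7), $v$ is within $O(1/\Lambda)$ of the range of $J_a$. Clipping is nonexpansive and preserves that range. Hence $\operatorname{dist}(z_2,S)=O(1/\Lambda)$.

We also need the $U_b$ component of $z_2$ to order $\beta$. Since $K_bs_0=0$,
$$B_bz_2=PK_bz_0+PK_bs_1+\beta(w^TK_az_2)p.$$
The first term is $B_bz_0-\beta(w^TK_az_0)p=o(\beta)$. The third is $\beta(w^Tu_r)p+o(\beta)$. For the second, $\operatorname{dist}(v,S)=\operatorname{dist}(z_0,S)/\eta_1=O(\Lambda^{-2})$, so (6) gives
$$PK_bs_1=(1-1/d)PK_bv+o(\beta).$$
Moreover $w^TK_av=-w^Tp+o(1)=o(1)$, and thus
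$$PK_bv=B_bv+o(\beta)=-\frac{b\Lambda}{\eta_1}B_bz_1+o(\beta)=-\frac\varrho\tau\,\beta(w^T\mathbf 1)p+o(\beta).$$
Altogether, $B_bz_2=\beta(\chi p+o(1))$. By (7),
$$\Pi_0z_2=J_a(I-P)u_r+o(1),\qquad\Pi_az_2=J_aPu_r+o(1),\qquad\Pi_bz_2=\beta(\chi J_bp+o(1)).$$

*Steps 2 and 3.* The next unclipped step is $-J_aPu_r/\tau_r+o(1)$. Its maximum norm is less than 1, so it equals $s_2$. Its $U_a$ component is bounded away from zero, and its other components are $O(1/\Lambda)$. Therefore $\eta_3=a\Lambda(1+O(\Lambda^{-2}))$.

In the same way, $s_3=-(1-1/\tau_r)J_aPu_r+o(1)$ is unclipped and bounded away from zero, and $\eta_4=a\Lambda(1+O(\Lambda^{-2}))$. The estimate for $\eta_3$ gives $\Pi_az_4=O(\Lambda^{-2})$.

*Steps 4 and 5.* The gradient $Az_4$ has $U_0$ component $J_a(I-P)u_r+o(1)$, which is bounded away from zero. Its other components are $O(\Lambda\beta)=O(\Lambda^{-3/4})$. So $s_4$ is unclipped, its norm has exact order $1/\Lambda$, and $\eta_5=1+O(\Lambda^{-1/2})$. Here the perturbations contribute only $O(1/\Lambda)$. Furthermore,
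$$\Pi_az_5=O(\Lambda^{-4}),\qquad\Pi_bz_5=\beta(\chi'J_bp+o(1)),\qquad\chi'=(1-\varrho/\tau_r)(1-\varrho)^2\chi.$$
The number $\chi'$ is bounded away from zero, because $1/2<\tau_r<1$.

The description of $Az_4$ applies to $Az_5$ too. By Lemma 1(c), $s_5=-J_a(I-P)u_r+o(1)$ is unclipped, and $\eta_6=1+O(\Lambda^{-1/2})$. Consequently
$$\Pi_0z_6=O(\Lambda^{-1/2}),\quad\Pi_az_6=O(\Lambda^{-3}),\quad\Pi_bz_6=O(\Lambda^{-3/4}),\quad\operatorname{dist}(z_6,S)=O(\Lambda^{-3/2}),$$
while
$$-Az_6/\eta_6=b^2\Lambda^{1/4}\big(\chi'J_bp+o(1)\big).$$
As $p>0$, this proves (ii).

Finally, the five ratios $\eta_{j+1}/\eta_j$ equal $\tau_r/\tau$, $1/\tau_r$, $1$, $0$ and $1$, up to $o(1)$. Lemma 1(b) now gives (i). ∎

A first consequence is that the Euclidean truncation in [2, Theorem 3.1] cannot be replaced by a coordinatewise one.

**Corollary 1.** *Let $\Lambda$ be large and $\Delta>0$. On the strictly convex quadratic $\frac12z^TAz$, the spectral iteration $z_{j+1}=z_j+\operatorname{clip}_\Delta(-Az_j/\eta_j)$, started from $z_0=0$ and $z_1=\Delta J_1\mathbf 1$, does not converge.*

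**Proof:** Apply Lemma 2 repeatedly to $z/\Delta$, with $r_j=1$ and no perturbations. Every sixth step has maximum norm $\Delta$. ∎

### 4.2 The oscillation keeps the radius small

Consider $W(\lambda)=\frac12(\lambda-\lambda^*)^TH(\lambda-\lambda^*)$, where

$$H=\operatorname{diag}(\underbrace{A,\dots,A}_{N},h_1,\dots,h_\ell),\qquad\ell\le N\Lambda^{-3},\qquad0<h_i\le\tfrac12.\tag{8}$$

We call the last $\ell$ variables *soft*. We suppose that $\lambda-\lambda^*$ has the same value $z$ in all $N$ copies, a property that the iteration preserves. For now we drop the constraint $\lambda\ge0$; we will check at the end that it never interferes.

Let $G_k$ be the $\ell_1$ norm of the soft part of $g_k$, and put
$$\Gamma_k=\frac{(1-\upsilon)G_k}{Nd^2\Lambda}.$$
Iteration $k$ is called a *kick* if $(z,\eta_k)$ is 1-ready or 2-ready at scale $\Delta_k$. The next lemma shows that one accepted kick controls all later radii.

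**Lemma 3.** *Let $\Lambda$ be large.*

*(i) A kick is accepted if $\Delta_k\le\Gamma_k/2$, and rejected if $\Delta_k\ge2\Gamma_k$.*

*(ii) If a kick is accepted at iteration $k_0$, then $\eta_k\ge1/2$ and $\Delta_k\le4\gamma^6\Gamma_k$ for all $k>k_0$. Moreover, $z=O(\Gamma_{k_0})$ at all trial points from iteration $k_0$ on.*

**Proof:** Evaluate (4) with $t=\upsilon$ at a kick of radius $\Delta$. In each copy,
$$|s^TAz|=O(\Lambda^{3/4}\Delta^2),\qquad\tfrac12s^TAs=d^2\Lambda\Delta^2(a\tau+o(1)).$$
A soft variable with gradient $g$ moves by $\min\{\Delta,|g|/\eta_k\}$, where $\eta_k\le2$. It therefore contributes $(1-\upsilon)|g|\Delta+O(\Delta^2)$. Summing,
$$\mathrm{ared}-\upsilon\,\mathrm{pred}=Nd^2\Lambda\Delta\big(\Gamma_k-(a\tau+o(1))\Delta\big).$$
Since $1/2<a\tau<2$, this proves (i).

For (ii), put $\Delta=\Delta_{k_0}$, so that $\Delta<2\Gamma_{k_0}$. As long as steps are accepted, $z/\Delta$ follows the recurrence of Lemma 2, with
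$$\delta_j=\frac1{N\Delta^2}\sum_{i\text{ soft}}h_i(s_{k_0+j})_i^2,\qquad\delta_j'=\frac1{N\Delta^2}\sum_{i\text{ soft}}(s_{k_0+j})_i^2\le\gamma^{10}\Lambda^{-3}.$$
By Lemma 2(i) and (5), applied successively, the next five steps are accepted.

During these six steps, $G_k$ changes by at most $6\ell\gamma^5\Delta$. For large $\Lambda$, therefore, $\Gamma_k$ stays in $[\Gamma_{k_0}/2,3\Gamma_{k_0}/2]$. The radii stay in $[\Delta,\gamma^6\Delta]$, and so are at most $4\gamma^6\Gamma_k$.

The resulting state is ready at all scales in $[\gamma_0\Delta/8,\gamma^6\Delta]$. By (i), a kick from it can be rejected only if its radius exceeds $\Gamma_k/2>\Delta/8$. Rejections thus keep the radius in this range, and after finitely many of them another kick is accepted. We may now repeat the argument.

Finally, $\eta_k\ge1/2\ge h_i$ for $k>k_0$, so $\Gamma_k$ is nonincreasing from $k_0+1$ on. All later accepted kicks have radius below $3\Gamma_{k_0}$, and Lemma 2(i) gives the bound on $z$. ∎

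### 4.3 Entering the oscillation

It remains to produce a first accepted kick from the prescribed start. Define the eigenvectors
$$V_a=J_ap+\beta\|p\|^2J_bw\in U_a.$$
The initial spectral parameter for (8) is $\eta_1=\mathbf 1^TH\mathbf 1/m=\Lambda(\tau+o(1))$. Fix $\Lambda$ so large that:

- Lemmas 2 and 3 hold;
- the entries of $V_a$ are nonzero and have the signs of those of $J_a\mathbf 1$;
- $\eta_1/\Lambda$ lies in a fixed compact subinterval of $(1/(2-\upsilon),1)$.

Every large $m$ can be written as $m=2d^2N+\ell$ with $6\le N\Lambda^{-3}/2\le\ell\le N\Lambda^{-3}$. We will choose further constants in the order $\zeta$ (small), $\nu$ (small), $T$ (large) and $\kappa_0$ (large). None depends on $m$ or $\kappa$.

Put $\mu=2\Lambda/\kappa$, and require $\mu\le\nu/2$. The following table specifies $H$ and $g_1=\nabla W(0)$, and hence $\lambda^*=-H^{-1}g_1$.

| Block | Number | Hessian | Initial gradient |
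|---|---|---|---|
| oscillator | $N$ | $A$ | $-T^2V_1+\xi V_2$ |
| primer | $\lfloor\ell/2\rfloor$ | $\nu$ | $-T$ |
| ballast | $\ell-1-\lfloor\ell/2\rfloor$ | $\nu/2$ | $-1$ |
| slow | $1$ | $\mu$ | $-1$ |

Here
$$\xi=\frac{2\Lambda\zeta}{(1-2\Lambda/\eta_1)(1-2\Lambda/\nu)}.$$
The primers make the spectral parameter small early in the run. The ballast lets the first kick be accepted at a radius bounded below independently of $m$.

**Lemma 4.** *The constants $\zeta,\nu,T$ can be chosen so that every run from $\lambda^{(1)}=0$ and $\lambda^{(0)}=10^{-3}\mathbf 1$, with $\Delta_1\ge2\|g_1\|_\infty/\Lambda$, has a kick as its fifth accepted step. Moreover, $\lambda^*>0$ and all trial points of the run are nonnegative.*

**Proof:** Asymptotic notation now refers to $T\to\infty$, uniformly in $m$ and $\kappa$. After an unclipped accepted step, $\eta_{k+1}$ is the Rayleigh quotient of $g_k$.

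*The first four steps.* Compute them as if they were unclipped and accepted. The gradients $g_1$ and $g_2$ are dominated by their $V_1$ components, which have order $T^2$. Hence
$$\eta_2,\ \eta_3=\Lambda+O(T^{-2}).$$
The $V_1$ components of $g_3$ and $g_4$ are then $O(1)$ and $O(T^{-2})$. These two gradients are dominated by the primers, which form a fixed fraction of the variables. Hence
$$\eta_4,\ \eta_5=\nu+O(T^{-2}).$$
For large $T$, all four steps satisfy (5) and have maximum norm below $2\|g_1\|_\infty/\Lambda$. So they are indeed unclipped and accepted.

At iteration 5, the choice of $\xi$ gives
$$z=\zeta V_2+O(T^{-2}),\qquad z\in S.$$
The primer gradients are $O(1/T)$, and the ballast gradients have modulus in $[1/4,1]$. Thus $\ell/12\le G_5\le\ell$, and $\Gamma_5\in[\Gamma_-,\Gamma_+]$ for positive constants $\Gamma_\pm$ independent of $\zeta$, $\nu$ and $T$. Choose $\zeta>0$ with
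$$2\zeta\|V_2\|\le\Lambda^{-1/4}\gamma_0\Gamma_-/2.$$
For large $T$, the vector $z$ is then 2-small at all scales $\Delta\ge\gamma_0\Gamma_-/2$.

*The first kick.* The unclipped step in a copy is now $-(2\Lambda\zeta/\nu)V_2+O(T^{-2})$. Its entries have the signs of $-J_2\mathbf 1$, and their moduli lie between $c'/\nu$ and $c''/\nu$, with $c',c''>0$ independent of $\nu$.

If $\Delta\ge c'/\nu$, each entry of the clipped step has modulus at least $c'/\nu$. Since $A\succeq I$, for small $\nu$ each copy then raises $W$ by at least a constant times $\nu^{-2}$. Each soft variable lowers $W$ by at most $1/\eta_5\le2/\nu$. Choose $\nu\le1/2$ so small that all such steps raise $W$, and that $c'/\nu\ge2\Gamma_+$.

For radii in $[\gamma_0\Gamma_-/2,\,c'/\nu]$, the iteration is a kick. We have $\Delta_5\ge\Delta_1\ge\Gamma_-$ for large $T$. By Lemma 3(i), rejections cannot bring the radius below $\gamma_0\Gamma_-/2$, and they end in an accepted kick.

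*Nonnegativity.* The first trial point, $-g_1/\eta_1$, is positive. In the oscillators, the entries of $\lambda^*$ are positive and of order $T^2$. All later trial points have $z=O(1)$, by the estimates above and Lemma 3(ii).

The ballast and slow variables move toward their positive optimal values without overshooting, because $\eta_k$ always exceeds their curvatures. The same holds for the primers in iterations 1 to 3. From then on, their trial values are within $O(1/T)$ of $T/\nu$. All trial points are therefore nonnegative for large $T$. ∎

By Lemma 4, restoring the constraint $\lambda\ge0$ changes no step. We can now finish the argument.

**Proof of Theorem 2:** Let $k_0$ be the iteration of the accepted kick given by Lemma 4. Let $\alpha_k$ be the modulus of the slow gradient. Let $\psi_k$ be the sum of the moduli of one primer gradient and one ballast gradient.

We have $G_k\le\alpha_k+m\psi_k$, and $N$ has order $m$. So Lemma 3 gives a constant $C_1$ such that
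$$\Delta_k\le C_1(\alpha_k/m+\psi_k)\qquad(k>k_0).$$
At an accepted iteration $k>k_0$, the modulus of a soft gradient $g$ with curvature $h$ decreases by exactly $h\min\{\Delta_k,|g|/\eta_k\}$, where $\eta_k\le2\Lambda$. In particular, $\psi_{k+1}\le\psi_k$ and $\alpha_{k+1}\ge\alpha_k-\mu\Delta_k$.

If $\psi_k>\alpha_k/m$ at such an iteration, then $\Delta_k\le2C_1\psi_k$, and
$$\psi_k-\psi_{k+1}\ge\frac\nu2\min\Big\{\Delta_k,\frac{\psi_k}{4\Lambda}\Big\}\ge\frac{\Delta_k}{C_2}$$
for a constant $C_2$. Hence the quantity $\Psi_k=\alpha_k-C_2\mu\psi_k$ does not decrease.

Take $\kappa_0$ so large that $C_1\mu\le1/8$, $C_2\mu\le1/8$ and $\alpha_{k_0+1}\ge1/2$. The last condition can be met because only five steps have been accepted by then, each with $\eta_k\ge\nu/2$. Since $\psi_{k_0+1}\le2$, we obtain $\Psi_{k_0+1}\ge1/4$.

If instead $\psi_k\le\alpha_k/m$, then $\Psi_k\ge\alpha_k/2$ and $\Delta_k\le2C_1\alpha_k/m$. In this case
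$$\Psi_{k+1}\ge(1-4C_1\mu/m)\Psi_k.$$
Rejections leave $\Psi_k$ unchanged. It follows that
$$\alpha_k\ge\tfrac14(1-4C_1\mu/m)^k\qquad\text{for all }k.$$

Finally, $E_k\ge\alpha_k^2/(2\mu)$, while $E_1\le1/(2\mu)+C_3m$ for a constant $C_3$. As $\mu=2\Lambda/\kappa$, the asserted inequality follows. Multiplying $W$ by $1/\mu$ changes no iterate. It makes the extreme eigenvalues $1$ and $\kappa$, and turns the condition on $\Delta_1$ in Lemma 4 into that of the theorem. ∎

## 5 The safeguarded method: an explicit example

The constant $\kappa_0$ is large, so Theorem 2 does not cover the fixed safeguard interval of [10]. That interval does not prevent the loss. With a textbook radius rule, it allows the loss even when the Hessian is a multiple of the identity.

**Theorem 3.** *Consider the safeguarded method with the standard start, $\upsilon=1/4$ and $\omega=3/4$. Suppose that the radius is halved after a rejection and doubled when $\theta_k\ge\omega$. For all $m\ge201$ and $\kappa\ge1$, there is a quadratic with Hessian $10^5\operatorname{diag}(1/\kappa,1,\dots,1)$ and minimizer $\lambda^*>0$ on which every run satisfies*
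$$E_k\ge\frac14\Big(1-\frac{35}{m\kappa}\Big)^{2k}E_1\qquad\text{for all }k\ge1.$$

**Proof:** Put $M=m-1$, $\mu=1/\kappa$ and $\lambda^*=(\kappa,\zeta,\dots,\zeta)$. As $\zeta$ ranges over $[1/(3\sqrt M),1/\sqrt M]$, the ratio $\Delta_1/\zeta$ varies continuously by a factor larger than 2. We may therefore choose $\zeta$ so that $\Delta_1=3\zeta\,2^j$ for an integer $j\ge0$.

Divide $W$ and all $\eta_k$ by $10^5$, so that $\eta_k\le0.01$. Let $z$ be the common error of the last $M$ variables. Let $\alpha$ be the modulus of the first gradient entry, and put $\Gamma=\alpha/M$. Initially $z=-\zeta$ and $\alpha=1$. Nonnegativity is again checked at the end.

*Initial rejections.* While $\Delta\ge3\zeta$, the last $M$ variables have trial step $s=\min\{\Delta,\zeta/\eta_k\}\ge3\zeta$. They raise $W$ by at least $Ms^2/6$. This exceeds $\min\{\Delta,1/\eta_k\}$, which bounds the gain of the first variable. So all steps are rejected until $\Delta=1.5\zeta$.

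*Invariants.* Let $\delta$ be the smallest radius so far, and let $\Psi=\alpha-2\mu\Delta$. We show by induction that, from this moment on,

$$z\in\delta(\mathbb Z\pm\tfrac13),\qquad|z|\le1.36\Delta,\qquad\Gamma\le1.36\delta,\qquad\Delta\le4\delta,\tag{9}$$

and that $\Psi>0$ before each accepted step. The latter ensures that the first variable never overshoots, so that $\alpha$ is nonincreasing. At $\Delta=1.5\zeta$, (9) holds and $\Psi\ge3/4$.

By (9), $|z|\ge\Delta/12>\eta_k\Delta$. So the step in $z$ is $-\Delta\operatorname{sign}z$. For $t\in(0,1)$, identity (4) gives
$$\mathrm{ared}-t\,\mathrm{pred}=M\Delta\big((1-t)(|z|+\Gamma)-\vartheta\Delta\big),\qquad\Big|\vartheta-\frac12\Big|\le\frac{\eta_k}2+\frac1M\le0.01.$$
Consequently:

- a rejection implies $|z|+\Gamma\le0.68\Delta$;
- an acceptance implies $|z|+\Gamma\ge0.65\Delta$;
- a doubling implies $|z|+\Gamma\ge1.96\Delta$, and hence $\Gamma\ge0.6\Delta$.

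A rejection preserves (9), since $2(\mathbb Z\pm\frac13)\subset\mathbb Z\pm\frac13$. An acceptance changes $z$ by a multiple of $\delta$ and leaves $|z|\le\Delta$. A doubling requires $\Delta\le\Gamma/0.6<4\delta$, that is, $\Delta\le2\delta$. So (9) is preserved in every case.

*The decrease of $\Psi$.* Rejections increase $\Psi$. At an accepted step with $\Delta\le10\Gamma$, we have $\Psi\ge0.9\alpha$, and $\Psi$ decreases by at most $3\mu\Delta\le34\mu\Psi/M$.

At an accepted step with $\Delta>10\Gamma$, there is no doubling, and $|z|\ge0.55\Delta$. Afterwards $|z|\le0.45\Delta$, so the next step is rejected. Over these two iterations, $\alpha$ decreases by at most $\mu\Delta$, while $2\mu\Delta$ decreases by exactly $\mu\Delta$. Thus $\Psi$ does not decrease over the pair.

This completes the induction and gives $\alpha\ge\frac34(1-34\mu/M)^k$ at iteration $k$. The claimed bound follows from $E_k\ge\kappa\alpha^2/2$, $E_1\le\kappa$ and $34/M\le35/m$.

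*Nonnegativity.* The first variable only increases. A doubling produces a radius of at most $\Gamma/0.3\le\zeta$. So $\Delta\le\zeta$ after the initial period with $\Delta=1.5\zeta$, during which $z\in\{-\zeta,\zeta/2\}$. Since $z$ moves down only when it is positive, every trial value satisfies $z\ge-\zeta$. ∎

## 6 From quadratics to MMA subproblems

The dual function (3) has a special algebraic form. The last result shows that this form does not exclude the examples above.

**Theorem 4.** *Take the algorithm, $m$ and $\kappa$ as in Theorem 2 (enlarging $m_0$ if necessary) or as in Theorem 3, and let $0<\varepsilon\le m^{-2}$. There is an MMA subproblem, with $n=m$, $c_i=1000$, $d_i=1$ and suitable $\sigma_j,\rho_i>0$, whose dual has condition number at most $2\kappa$ and on which every run from the standard start satisfies*
$$k_\varepsilon\ge c\,m\kappa\ln(1/\varepsilon).$$
*The constant $c>0$ depends only on the parameters of the algorithm.*

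**Proof:** Let $W$ be the quadratic of Theorem 2 or Theorem 3, with Hessian $H$. Since $\ln m\le\frac12\ln(1/\varepsilon)$, the bound on $k_\varepsilon$ holds for $W$. Multiplying $\lambda^*$ by a positive number only rescales the runs from the standard start, because $\eta_1$ is unchanged. We may thus take $\lambda^*$ as small as we wish.

In (1), take
$$f_0(x)=\tfrac12\|x\|^2,\qquad f_i(x)=(H\lambda^*-H^{1/2}x)_i,\qquad X=[-\sigma,\sigma]^m.$$
In (2), take $\bar x=0$, $\sigma_j=\sigma$, $\rho_0=\sigma^2$, and $\rho_i=1$ for $i\ge1$. Let $W_\sigma$ be the dual function (3).

For $\lambda\in[0,1]^m$, the minimizing $y$ in (3) is zero. On bounded sets of $x$, each $\varphi_i$ extends smoothly in $(x,1/\sigma)$ to $1/\sigma=0$, where it equals $f_i$. The limiting Lagrangian has Hessian $I$ and minimizer $x=H^{1/2}\lambda$. By convexity and the implicit function theorem,
$$W_\sigma\to W-W(0)\quad\text{in }C^2([0,1]^m)\quad\text{as }\sigma\to\infty.$$

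For large $\sigma$, the eigenvalues of $\nabla^2W_\sigma$ on the cube therefore lie in a fixed interval whose endpoints have ratio $2\kappa$. The minimizer $\lambda_\sigma^*$ of $W_\sigma$ tends to $\lambda^*$. Accepted steps lower $W_\sigma$, so iterates in the cube stay within $\sqrt{2\kappa}\,\|\lambda_\sigma^*\|$ of $\lambda^*_\sigma$. Also $\|s_k\|\le\|g_k\|/\eta_k$, with $\eta_k$ bounded below. By induction, all trial points lie in the cube if $\lambda^*$ was taken small enough. This proves the claim on the condition number.

Suppose that the bound on $k_\varepsilon$ fails for runs on $W_\sigma$ along a sequence $\sigma\to\infty$. Pass to a subsequence on which $k_\varepsilon$ equals a fixed $k$, the cases taken in Steps 3 and 4 before iteration $k$ are the same, and the radii converge. Their limits are positive.

By induction on the iteration number, these runs converge to an initial segment of a run on $W$. Indeed, by Theorem 2 or 3, a limiting iterate is never $\lambda^*$. Its step is therefore nonzero, so the ratio and the next spectral parameter converge. Ties in the limit are allowed by our definition of a run. The limiting run has $E_k\le\varepsilon E_1$, which contradicts the bound for $W$. ∎

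For the subproblems derived from Theorem 2, the standard start gives $0.07/\sqrt m\le\Delta_1/R_1\le\kappa$. Theorem 1 then applies and yields $k_\varepsilon=O(m\kappa\ln(1/\varepsilon))$. The two bounds agree up to a constant factor.

## 7 Conclusions

We have shown that, in the range covered by Theorems 1, 2 and 4, the worst-case iteration count of the spectral trust-region solver of [10] is $\Theta(m\kappa\ln(1/\varepsilon))$. No fixed choice of its parameters, and no selection of radii within the permitted intervals, removes the factor $m$. The factor comes from truncating the step coordinate by coordinate, and it is absent from the upper bound for a Euclidean trust region.

These are worst-case results in exact arithmetic, and they concern the solution of one subproblem. The MMA parameters in Theorem 4 are admissible, but we do not claim that a particular outer updating rule generates them. We have not estimated the constants $m_0$ and $\kappa_0$ of Theorem 2. The results are consistent with the experiments of [10], where $m=2$, and they limit what can be guaranteed when the same solver is applied to problems with many constraints.
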